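# Intensity Shape Estimation for Multivariate Poisson Processes with Arbitrary Compositional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated recordings of a point process often run on different clocks. For a single Poisson process, such compositional noise can turn any positive intensity into any other of the same area, so estimation requires a centering condition on the time warpings. When $K\ge2$ processes share the warping, as simultaneously recorded neurons may, a shape survives. We determine how well this shape can be estimated from $n$ trials with $\Lambda$ expected events each, assuming nothing about the warpings. We first show that the order of the events retains the elastic (square-root velocity) distance: the Hellinger affinity between two laws of the order of $N$ events decays like the $N$th power of the cosine of the geodesic elastic distance. We then construct an adaptive likelihood estimator from the order alone. For shapes of bounded $r$-variation, its squared elastic risk is at most of order
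$$(K/n\Lambda)^{2/(2+r)}+\Lambda^{-2/(2+r')},\qquad r'=\max(r/2,\,r-1).$$
The first term is the minimax rate for known warpings. No estimator can improve the second by more than a factor of order $\log^4 n$. For bounded variation, warping therefore costs nothing in rate up to $K\Lambda^{1/5}$ trials, and further trials help at most logarithmically.

## 1 Introduction

Poisson processes are a standard model for neural spike trains, and their intensities are usually estimated by averaging over trials. Averaging fails when each trial has its own time warping $\gamma_i$. Schluck, Wu and Srivastava [17] call this compositional noise. They show that it replaces an intensity $\lambda$ by $(\lambda\circ\gamma_i)\dot\gamma_i$, and they estimate $\lambda$ by a Karcher mean. Their estimator is consistent when first the number of spikes per trial and then the number of trials tend to infinity.

Rates are known in related models. Bigot et al. [5] treat random shifts with a known distribution. Panaretos and Zemel [15] assume that the warpings average to the identity, which makes the target a Wasserstein barycenter. Bourarach, Heck and Patilea [8] recently found the minimax rates for such barycenters. In all of this work the target is fixed by a condition on the law of the warpings. For one neuron and unrestricted warpings this is unavoidable, because any two positive densities are warped versions of each other.

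The situation changes when several neurons share a clock. Suppose one neuron fires mostly early in a movement and another mostly late. No warping can reverse this order, or alter the sequence of proportions in which the two fire. The intensity vector thus has a shape that does not depend on any convention. Shared warping models are used to find such patterns in population recordings [11, 22]. To our knowledge, no minimax theory is available for them. Aligning and averaging is not automatically valid, since Karcher means of noisy data in quotient spaces are often inconsistent [10].

In this paper we ask how much accuracy is lost by not knowing the warpings, and whether more trials make up for the loss. We measure error by the elastic distance of Srivastava et al. [18], which here is the Hellinger distance after optimal alignment. Theorem 1 shows that the spike order separates two shapes at the same exponential rate as optimally aligned spike times do. Theorem 2 gives the minimax risk. It is determined up to constants until $n$ reaches a critical value, and up to a factor $\log^4 n$ beyond that value.

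The likelihood of an order goes back to Hoeffding [13], and its large deviations in two-sample problems were studied in [4, 12]. It is also the normalized signature of a monotone path. Chang et al. [9] used this fact to recover the path from its exact signature as the level tends to infinity. Our problem requires a finite-sample bound that is uniform over pairs of shapes, and in a distance that compares intensities and not only their integrals. Other borrowed techniques are credited where they are used.

Section 2 describes the model and the estimator, and Section 3 gives the main theorems. Section 4 treats Cox processes, large populations and decoding. Section 5 discusses what remains open. The supporting proofs are in the Appendix.

## 2 Method

### 2.1 Review of Time Warping and the Elastic Distance

A *template* is a nonnegative function $f=(f_1,\dots,f_K)$ on $[0,1]$ with $\sum_a\int f_a=1$. It is the joint density of the time and the neuron label of one spike. Squares and square roots of vectors are taken coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\mathbb L^2$ norm, and $\mathbb S$ for the set of unit vectors in $[0,\infty)^K$.

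Let $\Gamma$ be the group of increasing bijections of $[0,1]$ that are absolutely continuous together with their inverses. As in [17], put
$$(f;\gamma)=(f\circ\gamma)\dot\gamma,\qquad (q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}.$$
The square root converts the first action into the second, which is an $\mathbb L^2$ isometry.

**Definition 1.** The elastic distance and the elastic affinity of two templates are
$$d(f,g)=\inf_{\gamma\in\Gamma}\|\sqrt f-(\sqrt g,\gamma)\|,\qquad \rho(f,g)=\sup_{\gamma\in\Gamma}\langle\sqrt f,(\sqrt g,\gamma)\rangle=1-\tfrac12d^2(f,g).$$

The function $d$ is a pseudometric, and $\arccos\rho$ is the geodesic distance of [18], without rotations.

Call $\phi$ a *weak warping* if it is an absolutely continuous nondecreasing map of $[0,1]$ onto itself. Then $q\mapsto(q,\phi)$ is still an isometry. The maps $\phi_\epsilon=(1-\epsilon)\phi+\epsilon\,\mathrm{id}$ lie in $\Gamma$, and $(q,\phi_\epsilon)\to(q,\phi)$ for continuous $q$, hence for all $q\in\mathbb L^2$. Therefore
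$$d\big(f,(f;\phi)\big)=0. \tag{1}$$

For nonnegative vectors or scalars, let $\mathrm{kl}(x,y)=\sum_a\{x_a\log(x_a/y_a)-x_a+y_a\}$, and let $\mathrm{KL}(f,g)=\int\mathrm{kl}(f,g)$. We use the standard bounds
$$|\sqrt x-\sqrt y|^2\le\mathrm{kl}(x,y)\le\sum_a (x_a-y_a)^2/y_a. \tag{2}$$
If $x\le2y$ coordinatewise, the right side is at most $6|\sqrt x-\sqrt y|^2$.

### 2.2 Multivariate Poisson Process with Compositional Noise

Let $\lambda=\Lambda f$, where $\Lambda$ is the total intensity. Trial $S_i$ consists of $K$ independent Poisson processes with intensity vector $(\lambda;\gamma_i)$. Let $N_i$ be its total number of spikes. Its *word* $w^i\in\{1,\dots,K\}^{N_i}$ lists the neuron labels in the order of firing.

Put $F(t)=\sum_a\int_0^tf_a$. If a spike $(X,a)$ has density $f$, let $p_f$ be the density of $(F(X),a)$. Since $F(X)$ is uniform, $q_f=\sqrt{p_f}$ takes values in $\mathbb S$. Thus $p_f$ records the relative firing rates, and it is unchanged when $f$ is warped. We fix a Borel version of $q_f$.

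**Lemma 1.** *We have $d(f,p_f)=0$. For every $\gamma_i$, the law of $w^i$ given $N_i=N$ is*
$$W_f(w)=N!\int_{t_1<\dots<t_N}f_{w_1}(t_1)\cdots f_{w_N}(t_N)\,dt .$$
*It can be generated by drawing an ordered uniform sample $U_1<\dots<U_N$, and then independent letters $w_j$ with distributions $p_f(U_j)$.*

*Proof.* Almost surely $X=F^{-1}(F(X))$. Hence $f=(p_f;F)$, and (1) applies. Given their number, the spikes are independent with density $(f;\gamma_i)$. Applying $\gamma_i$ to their times gives a sample from $f$, and then applying $F$ gives a sample from $p_f$. Almost surely neither map changes the order. ∎

### 2.3 Variation and Alignment Number

A regularity condition on a shape should not depend on the clock. The following one does not.

**Definition 2.** For $r\ge1$, let $V_r(q)$ be the supremum of $(\sum_j|q(u_j)-q(u_{j-1})|^r)^{1/r}$ over finite increasing sequences $(u_j)$. The class $\mathcal F_r(V)$ consists of the templates for which $q_f$ has a version with $V_r(q_f)\le V$. For such templates we use that version.

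The class allows jumps, silent neurons and gaps. It places no condition on the pooled rate $\sum_af_a$. Hölder functions of order $1/r$ have finite $r$-variation.

Over a stretch containing $\ell$ expected spikes, counting spikes keeps time to within about $\sqrt\ell$. The next algorithm divides the trial into stretches on which this error is harmless. Here $\operatorname{osc}(q;J)$ is the diameter of $q(J)$.

**Algorithm 1: Alignment Number.** Given a template $f$ and an integer $N\ge1$:

1. For a closed interval $I$, put $\ell=N|I|$ and cut $I$ into $\lceil\sqrt\ell\,\rceil$ closed cells $J$ of equal length.
2. Call $I$ *stable* if $\ell<2$ or $\sqrt\ell\sum_J\operatorname{osc}(q_f;J)^2\le1$.
3. Starting from $[0,1]$, halve unstable intervals until all are stable. Return their number $m_N(f)$.

Every final interval has $\ell\ge1$. We set $m_0(f)=0$.

### 2.4 Intensity Estimation Method

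A *candidate* is specified by a partition $I_1,\dots,I_m$ of $[0,1]$ obtained by repeated halving, and by vectors $z_1,\dots,z_m\in\{1,2,\dots\}^K$. Its template $g$ equals $z_b^2$ on $I_b$, divided by one overall normalizing constant. We take $q_g$ to be the corresponding step function. With $z_0=0$, the code length of the candidate is
$$\mathcal L(g)=3Km+2\sum_{b,a}\log(1+|z_{b,a}-z_{b-1,a}|).$$
There are at most $4^{m-1}$ such partitions with $m$ intervals, and $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<e$. Hence $\sum_ge^{-\mathcal L(g)}\le1$.

**Algorithm 2: Intensity Estimation.** Given trials $S_1,\dots,S_n$:

1. Extract the words $w^i$ and their lengths $N_i$. Put $T=\sum_iN_i$.
2. With $\Pi(g)=\sum_im_{N_i}(g)$, let $\hat f$ be a candidate minimizing
$$-\sum_{i=1}^n\log W_g(w^i)+2\mathcal L(g)+\Pi(g).$$
3. Return $\hat\lambda=(T/n)\hat f$.

The minimum exists, because all three terms are nonnegative and $\mathcal L$ has finite sublevel sets. The algorithm has no bandwidth and does not use $r$, $V$ or $\Lambda$. The relative mean squared error of $T/n$ is only $1/(n\Lambda)$, so we concentrate on $\hat f$.

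## 3 Theory on Convergence Rates

We first compare the elastic distance with the information in a word. Define the Hellinger affinity
$$A_N(f,g)=\sum_{w\in\{1,\dots,K\}^N}\sqrt{W_f(w)W_g(w)}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $K$, $N$ and all templates $f,g$,*
$$\rho(f,g)^N\le A_N(f,g)\le\exp\big\{-cNd^2(f,g)+Cm_N(f)+Cm_N(g)\big\}. \tag{3}$$
*Moreover, $\lim_{N\to\infty}A_N(f,g)^{1/N}=\rho(f,g)$ for all templates $f,g$.*

The proof is in Appendix A. The main theorem uses the following assumptions.

1. The trials are independent and follow Section 2.2, with $K\ge2$, $n\ge1$ and $\Lambda\ge1$.
2. The template belongs to $\mathcal F_r(V)$, where $1\le r<\infty$ and $V>0$.
3. The warpings $\gamma_1,\dots,\gamma_n$ are arbitrary unknown elements of $\Gamma$.

Let $R=\inf_{\tilde f}\sup_{f,\gamma_1,\dots,\gamma_n}\mathbb E\,d^2(\tilde f,f)$. The infimum is over all estimators, which may use the spike times and may depend on $r$, $V$ and $\Lambda$. Put
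$$r'=\max\Big(\frac r2,\,r-1\Big),\quad \alpha=\frac2{2+r},\quad\beta=\frac2{2+r'},\quad R_0=\min\Big(1,\frac K{n\Lambda}\Big)^{\alpha}.$$
Note that $\alpha<\beta<1$.

**Theorem 2.** *There are constants $c,C>0$, depending only on $r$ and $V$, such that the estimator of Algorithm 2 satisfies*
$$c\Big(R_0+\frac{\Lambda^{-\beta}}{\log^4(en)}\Big)\le R\le\sup_{f,\gamma_1,\dots,\gamma_n}\mathbb E\,d^2(\hat f,f)\le C\big(R_0+\Lambda^{-\beta}\big). \tag{4}$$
*If the warpings are known, the minimax risk is of order $R_0$.*

*The lower bound in (4) also holds when the warpings are drawn independently from a suitable known law, depending on $n,\Lambda,r,V$. Under this law they are smooth, satisfy $\frac12\le\dot\gamma\le2$, and obey the centering condition of [17] that $\mathbb E\,(1,\gamma^{-1})$ is constant.*

In particular, $R\asymp R_0$ whenever $n\le n_*=K\Lambda^{\beta/\alpha-1}$. For $n\Lambda\ge K$ the terms are as follows.

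| Variation | Risk with known warpings | Cost of warping, $\Lambda^{-\beta}$ | $n_*$ |
|---|---|---|---|
| $r=1$ | $(K/n\Lambda)^{2/3}$ | $\Lambda^{-4/5}$ | $K\Lambda^{1/5}$ |
| $1\le r\le2$ | $(K/n\Lambda)^{2/(2+r)}$ | $\Lambda^{-4/(4+r)}$ | $K\Lambda^{r/(4+r)}$ |
| $r\ge2$ | $(K/n\Lambda)^{2/(2+r)}$ | $\Lambda^{-2/(1+r)}$ | $K\Lambda^{1/(1+r)}$ |

*Proof.* We start with the upper bound, using the argument of Barron and Cover [3]. Condition on $N_1,\dots,N_n$, with $T\ge1$. Write $P_g=\prod_iW_g(w^i)$ and $B(g)=-\sum_i\log A_{N_i}(f,g)$. Then
$$\mathbb E\sum_g e^{B(g)-\mathcal L(g)}\sqrt{P_g/P_f}=\sum_ge^{-\mathcal L(g)}\le1.$$
Keeping only the term $g=\hat f$ and applying Jensen's inequality gives
$$\mathbb E\{2B(\hat f)-2\mathcal L(\hat f)+\log(P_{\hat f}/P_f)\}\le0.$$
For every candidate $g$, the definition of $\hat f$ now gives
$$\mathbb E\{2B(\hat f)+\Pi(\hat f)\}\le\mathbb E\log(P_f/P_g)+2\mathcal L(g)+\Pi(g).$$
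By Lemma 1 and the data processing inequality, $\mathbb E\log(P_f/P_g)\le T\,\mathrm{KL}(p_f,g)$. By Theorem 1, $cTd^2(\hat f,f)\le B(\hat f)+C\Pi(\hat f)+C\Pi(f)$. Hence
$$\mathbb E\,d^2(\hat f,f)\le C\inf_g\Big\{\mathrm{KL}(p_f,g)+\frac{\mathcal L(g)+\Pi(g)+\Pi(f)}T\Big\}. \tag{5}$$

Suppose $T\ge K$, and take $g$ from Lemma 6 with $\epsilon=(K/T)^{1/(2+r)}$. Lemma 5 and concavity give
$$\Pi(f)+\Pi(g)\le C\sum_iN_i^{1-\beta}\le Cn^\beta T^{1-\beta}.$$
Therefore
$$\mathbb E\big[d^2(\hat f,f)\mid N_1,\dots,N_n\big]\le C\big\{(K/T)^\alpha+(n/T)^\beta\big\}. \tag{6}$$
This also holds for $T<K$, because $d^2\le2$. Chebyshev's inequality gives $\mathbb P(T<n\Lambda/2)\le4/(n\Lambda)\le4R_0$. The upper bound follows.

If the warpings are known, undo them and merge the trials into one trial of total intensity $n\Lambda$. The upper bound for a single trial then gives risk at most $CR_0$. Lemma 7 gives the lower bound $cR_0$ for identity warpings. This bound persists under any known warpings or any known warping law, since the statistician could apply those warpings to unwarped data.

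Lemma 8 and Le Cam's two-point bound [20] give the lower bound $c\Lambda^{-\beta}\log^{-4}(en\Lambda)$ under a warping law of the stated kind. This bound is needed only when $\Lambda^{-\beta}>R_0$. In that case $\Lambda^{-\beta}>(n\Lambda)^{-\alpha}$, so $\Lambda^{\beta-\alpha}<n^\alpha$ and $\log(en\Lambda)\le C\log(en)$. ∎

## 4 Extensions and Consequences

**Cox processes.** Suppose trial $i$ has random intensity $\Lambda_i(f;\gamma_i)$, where the gains $\Lambda_i$ and the warpings have any joint law across trials. Given the counts, the words are still independent with laws $W_f$. Thus (5) and (6) hold without change.

**Large populations.** If the average number of spikes per neuron is of constant order, then $\Lambda\asymp K$ and $R_0\asymp n^{-\alpha}$. By (4), this rate is attained once $K\gtrsim n^{\alpha/\beta}$, and that many neurons are necessary up to a power of $\log n$. For bounded variation the threshold is $n^{5/6}$ neurons.

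**Fixed total intensity.** Fix $K$ and $\Lambda$. With probability $1-O(1/n)$, some trial has at least $\frac12\log n/\log\log n$ spikes. Applying (6) to the longest trial alone shows that, for large $n$,
$$(\log n)^{-4}\lesssim R\lesssim(\log\log n/\log n)^\alpha.$$
So the shape can be estimated consistently, but at no polynomial rate. This also shows that the logarithm in (4) cannot simply be deleted.

**Decoding.** Let $e_N$ be the minimax error probability for deciding between known templates $f$ and $g$ from one arbitrarily warped trial with $N$ spikes. Comparing $W_f$ with $W_g$ has error at most $A_N$. Le Cam's inequality, applied to nearly optimally aligned templates, gives a lower bound. Hence
$$\tfrac14\rho(f,g)^{2N}\le e_N\le(\rho(f,g)+o(1))^N.$$
The elastic distance thus determines the best error exponent to within a factor of two.

**Comparison with alignment by ranks.** A direct adaptation of the single-neuron methods aligns the trials by their pooled empirical distribution functions and then averages. Let neuron 1 fire uniformly on $[0,\frac12]$ and neuron 2 on $(\frac12,1]$ at the same rate, with $N$ spikes per trial. As $n\to\infty$, the aligned average converges to $\bar p$, where
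$$\bar p_1(u)=1-\bar p_2(u)=\mathbb P\{\mathrm{Bin}(N,\tfrac12)\ge\lceil Nu\rceil\}.$$
For large $N$ this lies in $[0.1,0.9]$ on an interval of length $cN^{-1/2}$. There $\sqrt{\bar p}$ is bounded away from both coordinate axes, so $d^2(\bar p,f)\ge cN^{-1/2}$. By (6), Algorithm 2 has risk $O(N^{-2/3})$ from a single trial, and $O(N^{-4/5})$ from $N^{1/5}$ trials.

## 5 Discussion

When neurons share a warping, the shape of their intensity can be estimated without any model for that warping. The spike order attains the rate for known warpings up to $n_*$ trials. Beyond that point, a polynomial improvement requires more spikes per trial, even if the warpings are smooth and their law is known.

Three questions remain open. We have not found the exact power of $\log n$ in the risk beyond $n_*$. We do not know a polynomial-time method for the minimization in Algorithm 2. Finally, our proofs use the conditional independence of spikes, so they do not cover refractoriness or coupling between neurons.

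## Appendix

### A. Proof of Theorem 1

Samples of size $N$ from $f$ and $(g;\gamma)$ have Hellinger affinity $\langle\sqrt f,(\sqrt g,\gamma)\rangle^N$. Passing to words cannot decrease the affinity, so $A_N\ge\rho^N$.

For the upper bounds we split the word law according to a coarse description of $(U_j)$, and test each pair of pieces. The test is a variant of Birgé's robust test [6]. The splitting resembles the fractional moment method for random polymers [19].

**Lemma 2.** *Let $0<\eta<1$ and $\delta=\eta/6$. For $x,y\in\mathbb S$ put*
$$\tau_a(x,y)=\frac{\delta x_a+(1-\delta)y_a}{(1-\delta)x_a+\delta y_a},$$
*with $0/0=1$. Then $\tau_a(x,y)\tau_a(y,x)=1$, and for all $z\in\mathbb S$,*
$$\sum_az_a^2\tau_a(x,y)\le\eta+(1-\eta)\langle x,y\rangle+18\eta^{-1}|z-x|^2.$$

*Proof.* Let $s=(1-\delta)x+\delta y$. Then $s_a(\tau_a-1)=(1-2\delta)(y_a-x_a)$ and $\tau_a-1\le1/\delta$. Since $z_a^2=s_a(2z_a-s_a)+(z_a-s_a)^2$,
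$$\sum_az_a^2(\tau_a-1)\le(1-2\delta)\langle2z-s,y-x\rangle+|z-s|^2/\delta.$$
We have
$$\langle2z-s,y-x\rangle=2\langle z-x,y-x\rangle-(\tfrac12+\delta)|x-y|^2\le|z-x|^2/\delta-\tfrac12|x-y|^2,$$
and $|z-s|^2\le2|z-x|^2+2\delta^2|x-y|^2$. The total is at most $3|z-x|^2/\delta-(1-6\delta)(1-\langle x,y\rangle)$. ∎

Generate the word as in Lemma 1, and write $q=q_f$. Fix a partition $0=t_0<\dots<t_m=1$, with $I_b=[t_{b-1},t_b]$ and $\ell_b=N|I_b|$.

A *count vector* is a vector $\kappa$ of $m$ nonnegative integers with sum $N$. Let $s_b(\kappa)$ denote its partial sums. Let $\phi_\kappa:(0,N]\to[0,1]$ map $(s_{b-1}(\kappa),s_b(\kappa)]$ affinely onto $(t_{b-1},t_b]$ whenever $\kappa_b>0$. Put
$$H(\kappa)=\sum_b\mathrm{kl}(\kappa_b,\ell_b)=\sum_b\kappa_b\log\frac{\kappa_b}{\ell_b},\qquad G(\kappa)=\int_0^N|q(U_{\lceil s\rceil})-q(\phi_\kappa(s))|^2ds.$$

Let $k_b$ be the number of $U_j$ in $I_b$. A *rounding* is any map $k\mapsto\tilde k$ from count vectors to count vectors. For $\eta,\theta\in(0,1)$ define
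$$Z_f=\sum_\kappa\Big(\mathbb E\big[\mathbf 1\{\tilde k=\kappa\}\,e^{\theta H(\kappa)+18\theta\eta^{-2}G(\kappa)}\big]\Big)^{1/2}.$$
Define $Z_g$ in the same way, with its own partition and rounding. Primes denote the objects belonging to $g$.

**Lemma 3.** $A_N(f,g)\le Z_fZ_g\{\eta+(1-\eta)\rho(f,g)\}^{\theta N}$.

*Proof.* By subadditivity of the square root, $A_N\le\sum_{\kappa,\kappa'}A(\kappa,\kappa')$, where
$$A(\kappa,\kappa')=\sum_w\sqrt{\mathbb P_f(w,\tilde k=\kappa)\,\mathbb P_g(w,\tilde k'=\kappa')}.$$
Fix $\kappa,\kappa'$, and put $x(s)=q_f(\phi_\kappa(s))$ and $y(s)=q_g(\phi_{\kappa'}(s))$. Define
$$\Phi(w)=\prod_{j=1}^N\int_{j-1}^j\tau_{w_j}(x(s),y(s))\,ds,\qquad B_j=\eta+(1-\eta)\int_{j-1}^j\langle x(s),y(s)\rangle\,ds.$$
Define $\Phi'$ by exchanging $x$ and $y$. The Cauchy–Schwarz inequality gives $\Phi\Phi'\ge1$, and then
$$A(\kappa,\kappa')^2\le\mathbb E_f[\mathbf 1\{\tilde k=\kappa\}\Phi^\theta]\;\mathbb E_g[\mathbf 1\{\tilde k'=\kappa'\}\Phi'^{\,\theta}].$$
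The letters are independent given $U$, and $B_j\ge\eta$. Lemma 2 and Jensen's inequality therefore give
$$\mathbb E_f[\Phi^\theta\mid U]\le\Big(\prod_jB_j\Big)^\theta e^{18\theta\eta^{-2}G(\kappa)},$$
and the analogous bound holds for $g$.

It remains to bound $\prod_jB_j$. Let $c_j,c_j'$ be the slopes of $\phi_\kappa,\phi_{\kappa'}$ on $(j-1,j)$. Then $\prod_jNc_j=e^{-H(\kappa)}$, likewise for $c'_j$, and $\sum_j\sqrt{c_jc_j'}\le1$. Also,
$$\sum_j\sqrt{c_jc_j'}\int_{j-1}^j\langle x(s),y(s)\rangle\,ds\le\rho(f,g).$$
To see this, insert a unit time interval at each of $0,1,\dots,N$. During it, let each map cross linearly any part of $[0,1]$ that it skips there, and otherwise rest. After rescaling time, we obtain two weak warpings. The inserted intervals contribute nonnegatively to the inner product, so the claim follows from (1) and Lemma 1.

The arithmetic–geometric mean inequality now yields
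$$e^{-(H(\kappa)+H'(\kappa'))/2}\prod_jB_j=\prod_j\Big(N\sqrt{c_jc_j'}\,B_j\Big)\le\Big(\sum_j\sqrt{c_jc_j'}\,B_j\Big)^N\le\{\eta+(1-\eta)\rho\}^N.$$
Combining these bounds and summing over $\kappa,\kappa'$ proves the lemma. ∎

*Proof of the limit in Theorem 1.* Use $m$ equal intervals, $\tilde k=k$ and $\theta=1-\eta$. There are at most $(N+1)^m$ count vectors, and $\mathbb P(k=\kappa)\le e^{-H(\kappa)}$. Hölder's inequality gives
$$Z_f\le(N+1)^m\big(\mathbb Ee^{18\eta^{-3}G(k)}\big)^{\eta/2}.$$
Let $\bar q_b$ be the mean of $q$ on $I_b$. For $u\in I_b$ put
$$\zeta(u)=2|q(u)-\bar q_b|^2+\frac2{|I_b|}\int_{I_b}|q-\bar q_b|^2.$$
Then $G(k)\le\sum_j\zeta(U_j)$, so $\limsup_NZ_f^{1/N}\le(\int e^{18\eta^{-3}\zeta})^{\eta/2}$. As $m\to\infty$ this bound tends to $1$, because $0\le\zeta\le8$ and $\int\zeta\to0$. The same holds for $g$. Apply Lemma 3, and then let $\eta\to0$. ∎

The upper bound in (3) follows from Lemma 3 and the next lemma, since $(1+\rho)/2=1-d^2/4$.

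**Lemma 4.** *Use the partition of Algorithm 1, so that $m=m_N(f)$, and take $\eta=\frac12$. There are absolute constants $\theta\in(0,1)$ and $C$, and a rounding, such that $Z_f\le e^{Cm}$.*

*Proof.* For $1\le b<m$, put $h_b=\min(\ell_b,\ell_{b+1})^{1/2}$. Group the count vectors according to the labels $\mu_b=\lfloor s_b(\kappa)/h_b\rfloor$. In each group fix a representative minimizing $H$, and let $\tilde k$ be the representative of the group of $k$.

Write $s_b=s_b(k)$ and $\tilde s_b=s_b(\tilde k)$. Then $H(\tilde k)\le H(k)$, and for $1\le b\le m$,
$$|\tilde s_{b-1}-s_{b-1}|<\sqrt{\ell_b},\qquad|\tilde s_b-s_b|<\sqrt{\ell_b}. \tag{7}$$
By the Cauchy–Schwarz inequality,
$$Z_f^2\le\Big(\sum_{\kappa\text{ representative}}e^{-\theta H(\kappa)}\Big)\,\mathbb E\,e^{2\theta H(k)+72\theta G(\tilde k)}. \tag{8}$$

*Step 1: the sum in (8).* Since $\ell_b\ge1$, we have $|\kappa_b-\ell_b|/\sqrt{\ell_b}\le1+2(\sqrt{\kappa_b}-\sqrt{\ell_b})^2$. For $b<m$, the count $\kappa_b$ is within $\sqrt{\ell_b}$ of $h_b\mu_b-h_{b-1}\mu_{b-1}$, where $h_0\mu_0=0$. So (2) gives
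$$H(\kappa)\ge\sum_{b<m}\Big(\frac{|h_b\mu_b-h_{b-1}\mu_{b-1}-\ell_b|}{2\sqrt{\ell_b}}-1\Big).$$
Summing over $\mu_{m-1},\dots,\mu_1\in\mathbb Z$ in turn bounds the sum in (8) by $\prod_{b<m}\{C\theta^{-1}\sqrt{\ell_b}/h_b\}$.

The $I_b$ are the leaves of a binary tree with $2m-2$ edges. A traversal from left to right descends each edge once, so the increases in depth between consecutive leaves add up to at most $2m$. Thus $\prod_{b<m}\sqrt{\ell_b}/h_b\le2^m$, and the sum is at most $(C/\theta)^m$.

*Step 2: a bound on $G(\tilde k)$.* Let $\Delta_b$ be the Kolmogorov distance between the empirical law of the points in $I_b$ and the uniform law on $I_b$, with $\Delta_b=0$ if $k_b=0$. Put
$$X_b=1+\mathrm{kl}(k_b,\ell_b)+k_b\Delta_b^2.$$
We claim that, with an absolute constant,
$$G(\tilde k)\le C\sum_bX_b. \tag{9}$$

Write $u(s)=U_{\lceil s\rceil}$ and $v(s)=\phi_{\tilde k}(s)$, and let $\pi_b$ be the nearest-point projection onto $I_b$. By telescoping,
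$$q(u(s))-q(v(s))=\sum_bD_b(s),\qquad D_b(s)=q(\pi_bu(s))-q(\pi_bv(s)).$$
By (7), $\pi_bu(s)=\pi_bv(s)$ outside the window $J_b=[s_{b-1}-\sqrt{\ell_b},\,s_b+\sqrt{\ell_b}]\cap(0,N]$.

Call $b$ *good* if $\ell_b>16$ and $\ell_b/2\le k_b\le2\ell_b$, and *bad* otherwise. For bad $b$, the first inequality in (2) gives $k_b+\ell_b\le CX_b$, so $|J_b|\le CX_b$. The integrand of $G$ is at most $2$. Hence the bad windows contribute at most $C\sum_bX_b$.

Now let $s$ lie outside all bad windows. The indices with $\pi_bu(s)\ne\pi_bv(s)$ are consecutive and good. If there were three of them, the middle interval $I_b$ would lie strictly between $u(s)$ and $v(s)$. This forces $\tilde s_b<s\le s_{b-1}$ or $s_b<s\le\tilde s_{b-1}$. Either gives $k_b<\sqrt{\ell_b}$ by (7), which is impossible for good $b$. So at most two of the $D_b(s)$ are nonzero. It suffices to show that $\int_{J_b}|D_b|^2\le CX_b$ for good $b$.

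Rescale $I_b$ to $[0,1]$, and let $z(s)$ be $(s-s_{b-1})/k_b$ clipped to $[0,1]$. Then
$$|\pi_bu(s)-z(s)|\le\Delta_b\le\sqrt{2X_b/\ell_b}.$$
The function $\pi_bv$ is the analogous ramp from $\tilde s_{b-1}$ to $\tilde s_b$. By (7) it lies between $z(s-\sqrt{\ell_b})$ and $z(s+\sqrt{\ell_b})$, so it is within $2/\sqrt{\ell_b}$ of $z(s)$.

Both projected points therefore lie within $M=\lceil4\sqrt{X_b}\rceil$ cells of a cell containing $z(s)$, where the cells are those of Algorithm 1. So $|D_b(s)|^2$ is at most $2M+1$ times the sum of the squared oscillations over these cells. For a given cell, the set of $s\in J_b$ with $z(s)$ in that cell has length at most $4\sqrt{\ell_b}$. Stability gives
$$\int_{J_b}|D_b|^2\le4(2M+1)^2\sqrt{\ell_b}\sum_{\text{cells }J}\operatorname{osc}(q;J)^2\le CX_b.$$
This proves (9).

*Step 3: the expectation in (8).* Given $k$, the points in different intervals are independent uniform samples. The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\mathbb P(k_b\Delta_b^2>x\mid k)\le2e^{-2x}$. Hence $\mathbb E[e^{k_b\Delta_b^2/2}\mid k]\le5/3$.

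Agrawal's multinomial bound [1, Theorem I.3] states that $\mathbb Ee^{tH(k)}\le(1-t)^{-(m-1)}$ for $0\le t<1$. Together these give $\mathbb E\exp(\frac12\sum_bX_b)\le6^m$.

By (9), a small absolute $\theta$ makes $2\theta H(k)+72\theta G(\tilde k)\le\frac12\sum_bX_b$. Now (8) and Step 1 prove the lemma. ∎

### B. Proofs of the Approximation Bounds

In this part $f\in\mathcal F_r(V)$, $p=p_f$, $q=q_f$, and constants depend only on $r$ and $V$. We use the adaptive partitions of Birman and Solomyak [7].

Let $\nu(I)$ be the $r$th power of the $r$-variation of $q$ on the closed interval $I$. It is superadditive over nonoverlapping intervals. If $I$ is cut into $M$ intervals $J$, it follows that
$$\sum_J\nu(J)^{2/r}\le M^{(1-2/r)_+}\,\nu(I)^{2/r}. \tag{10}$$

Let $\sigma,t>0$. At depth $j$, at most $\min(2^j,2^{-j\sigma}V^r/t)$ dyadic intervals satisfy $|I|^\sigma\nu(I)>t$. Summing over $j$, we see that a procedure which halves only such intervals ends with at most
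$$1+C_\sigma(V^r/t)^{1/(1+\sigma)} \tag{11}$$
intervals.

**Lemma 5.** $m_N(f)\le CN^{1-\beta}$.

*Proof.* If $I$ is unstable, then (10) gives $1<\sqrt\ell\,(2\sqrt\ell)^{(1-2/r)_+}\nu(I)^{2/r}$. Hence $|I|^{r'/2}\nu(I)>cN^{-r'/2}$. Apply (11) with $\sigma=r'/2$, and note that $r'/(2+r')=1-\beta$. ∎

**Lemma 6.** *For $0<\epsilon\le1$ there is a candidate $g$ with*
$$\mathrm{KL}(p,g)\le C\epsilon^2,\qquad\mathcal L(g)\le CK\epsilon^{-r},\qquad V_r(q_g)\le C.$$

*Proof.* Halve intervals as long as $|I|\nu(I)^{2/r}>\epsilon^{2+r}$. By (11) with $\sigma=r/2$, this gives intervals $I_1,\dots,I_m$ with
$$m\le C\epsilon^{-r},\qquad\sum_b|I_b|\nu(I_b)^{2/r}\le C\epsilon^2.$$
Let $p_J$ be the mean of $p$ on an interval $J$. The triangle inequality in $\mathbb L^2(J)$, applied to each coordinate, gives
$$|\sqrt{p_J}-q(u)|\le\nu(J)^{1/r}\qquad(u\in J). \tag{12}$$
Define $g$ by $z_b=\lfloor\sqrt{Kp_{I_b}}/\epsilon\rfloor+1$, coordinatewise, and put $x_b=\epsilon z_b/\sqrt K$. Then $x_b\ge\sqrt{p_{I_b}}$ and $|x_b-\sqrt{p_{I_b}}|\le\epsilon$.

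*Divergence.* Let $J^+$ denote the parent of a dyadic interval $J$. Telescoping the integrals of $\sum_ap_{J,a}\log p_{J,a}$ over successive depths, and using bounded convergence, gives
$$\int_{I_b}\mathrm{kl}(p(u),x_b^2)\,du=|I_b|\,\mathrm{kl}(p_{I_b},x_b^2)+\sum_{J\subsetneq I_b\text{ dyadic}}|J|\,\mathrm{kl}(p_J,p_{J^+}).$$
The first term is at most $6|I_b|\epsilon^2$. Since $p_J\le2p_{J^+}$, (2) and (12) give $\mathrm{kl}(p_J,p_{J^+})\le24\nu(J^+)^{2/r}$. By (10), the intervals $j$ levels below $I_b$ contribute at most $C2^{-j\min(1,2/r)}|I_b|\nu(I_b)^{2/r}$.

Summing over $j$ and $b$ gives $C\epsilon^2$. Normalizing the step function $(x_b^2)$ can only reduce the divergence, since $\log t\le t-1$. Thus $\mathrm{KL}(p,g)\le C\epsilon^2$.

*Variation.* By (12), $x_b$ is within $\epsilon+\nu(I_b)^{1/r}$ of the value of $q$ at the midpoint of $I_b$. Minkowski's inequality bounds the $r$-variation of the sequence $(x_b)$ by $3V+2\epsilon m^{1/r}\le C$. The successive values of $q_g$ are $x_b/|x_b|$, and $|x_b|\ge1$. Projection onto the unit ball is a contraction, so $V_r(q_g)\le C$.

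*Code length.* With $x_0=0$, concavity of the logarithm gives
$$\sum_a\log(1+|z_{b,a}-z_{b-1,a}|)\le K\log\Big(1+\frac{|x_b-x_{b-1}|}\epsilon\Big)\le K\Big(1+\frac{|x_b-x_{b-1}|^r}{\epsilon^r}\Big).$$
Sum over $b$, using $|x_1|\le2$. ∎

### C. Proofs of the Lower Bounds

We use two elementary facts. For unit vectors $x,x'$ and $t\ge0$,
$$|t-1|\le|x-tx'|,\qquad|x-x'|\le2|x-tx'|. \tag{13}$$
For $Y(s)=\big(\sqrt{(1+s)/2},\sqrt{(1-s)/2}\big)$ and $|s|,|s'|\le\frac12$,
$$\tfrac12|s-s'|\le|Y(s)-Y(s')|\le|s-s'|. \tag{14}$$

The constructions leave some neurons silent. This is only for convenience: splitting a neuron into several with proportional rates changes neither the distances, the variation, nor the information in the data.

**Lemma 7.** *With identity warpings, the minimax risk is at least $cR_0$.*

*Proof.* Put
$$B=\lfloor K/2\rfloor,\qquad M=\big\lceil64\max(1,n\Lambda/K)^{r/(2+r)}\big\rceil,\qquad\epsilon=c_0M^{-1/r},$$
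where $c_0\le\min(\frac12,V/\pi)$ is small. For $\sigma\in\{-1,1\}^{B\times M}$ and $u\in[(j-1)/M,j/M]$, give neurons $2b-1$ and $2b$ the densities
$$\frac{1\pm\epsilon\sigma_{bj}\sin(\pi Mu)}{2B}.$$
Call this template $p^\sigma$, and put $q^\sigma=\sqrt{p^\sigma}$. By (14), $|q^\sigma(u)-q^\sigma(v)|\le\pi\epsilon\min(1,M|u-v|)$. Hence $V_r(q^\sigma)\le\pi c_0\le V$.

The Varshamov–Gilbert bound [20] gives a set $\Sigma$ of at least $2^{BM/8}$ arrays with mutual Hamming distances at least $BM/8$. By (14), distinct members satisfy $\|q^\sigma-q^{\sigma'}\|\ge\epsilon/4$.

We must check that warping does not bring too many of these templates together. Fix $\sigma\in\Sigma$ and $\delta\le1/32$. For each $\sigma'\in\Sigma$ with $d(p^{\sigma'},p^\sigma)<\delta\epsilon$, choose $\gamma_{\sigma'}$ with $\|q^{\sigma'}-(q^\sigma,\gamma_{\sigma'})\|<\delta\epsilon$. By (13),
$$\|q^{\sigma'}-q^\sigma\circ\gamma_{\sigma'}\|\le2\delta\epsilon,\qquad\int|\dot\gamma_{\sigma'}-1|\le2\delta\epsilon\le\delta.$$
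For two distinct such arrays, $\epsilon/4\le4\delta\epsilon+\pi\epsilon M\|\gamma_{\sigma'}-\gamma_{\sigma''}\|$. The chosen warpings are therefore $1/(8\pi M)$-separated in $\mathbb L^2$.

Each $\gamma_{\sigma'}-\mathrm{id}$ is a difference of two nondecreasing functions with values in $[0,\delta]$. The nondecreasing functions with values in $[0,1]$ can be covered by $e^{C/t}$ balls of $\mathbb L^2$ radius $t$ [21, Theorem 2.7.5]. Hence there are at most $e^{C\delta M}$ such arrays $\sigma'$. For a small absolute $\delta$, this number is at most $2^{BM/16}$.

Greedy selection now gives at least $2^{BM/16}$ templates with mutual elastic distances at least $\delta\epsilon$. By (2), the Kullback–Leibler divergence between any two of their data laws is at most $8n\Lambda\epsilon^2\le8c_0^2KM$. For small $c_0$, Fano's inequality [20] gives a testing error of at least $\frac12$. The risk is therefore at least $\delta^2\epsilon^2/8\ge cR_0$. ∎

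The last lemma hides the signs of oscillating bumps. Such alternatives are classical in supersmooth deconvolution [2], and Rivkin, Valiant and Valiant [16] use a related pair in a trace reconstruction problem. Here the difference must also survive optimal alignment. We control the full law of the data by continuing the warping to complex values.

**Lemma 8.** *There are two templates in $\mathcal F_r(V)$ with squared elastic distance at least $c\Lambda^{-\beta}\log^{-4}(en\Lambda)$, and a warping law as in Theorem 2, such that the two laws of $(S_1,\dots,S_n)$ are within $\frac12$ in total variation.*

*Proof.* *Step 1: the templates.* Let $L_0\ge1000$ be a large absolute constant, and let $C_0=C_0(r,V)\ge1$ be large. Put
$$L=\lceil L_0+2\log(n\Lambda)\rceil,\quad y=\max(L,C_0\Lambda^{\beta/2}),\quad\ell=y^2,\quad h=y/L,\quad M=\lceil\Lambda/(4\ell)\rceil.$$
Let $\omega=y$ if $r\le2$, and $\omega=\ell/L$ if $r>2$. In both cases $y\le\omega\le\ell/L$. Put $\epsilon=1/(L\sqrt\omega)$.

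Thinning cannot increase total variation distance, so we may raise the total intensity to $\Lambda'=4M\ell\ge\Lambda$. Rescale time to $[0,\Lambda']$ and divide it into $2M$ blocks, each with a local coordinate $t\in[-\ell,\ell]$. Let
$$\psi_\theta(t)=\epsilon\,e^{-t^2/\omega^2}\sin(t/h+\theta).$$
Let $\Psi^0$ equal $\psi_0$ on every block. Let $\Psi^1$ equal $\psi_0$ and $\psi_\pi=-\psi_0$ on alternate blocks. Under template $f^j$, two neurons have intensities $(1\pm\Psi^j)/2$.

Each $\Psi^j$ has 1-variation at most $CM\epsilon\omega/h$ and oscillation at most $2\epsilon$. By (14),
$$V_r(q_{f^j})^r\le CM\epsilon^r\omega/h=CML^{1-r}\omega^{1-r/2}/y\le C(1+\Lambda y^{-2})\,y^{-r'}.$$
Since $\beta/2=1/(2+r')$, this is at most $V^r$ when $C_0$ is large.

*Step 2: elastic separation.* The function $\Psi^0$ has period $2\ell$, whereas $\Psi^1(u+2\ell)=-\Psi^1(u)$. Extend $\Psi^1$ to $\mathbb R$ by this rule. Because $\psi_0$ is odd, the extension is continuous, with Lipschitz constant at most $2\epsilon/h$.

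For any warping $\gamma$ of $[0,\Lambda']$, put
$$\Delta(u)=\big|Y(\Psi^0(u))-Y(\Psi^1(\gamma(u)))\sqrt{\dot\gamma(u)}\big|.$$
Let $\delta=1/40$, and suppose that $\int\Delta^2\le\delta^2/L^2$ over some pair of adjacent blocks. By (13), over that pair,
$$\int|\dot\gamma-1|\le\int(2\Delta+\Delta^2)\le5\delta h.$$
For $u$ in the first block of the pair, it follows that $|\gamma(u+2\ell)-\gamma(u)-2\ell|\le5\delta h$. Hence
$$|\Psi^1(\gamma(u))+\Psi^1(\gamma(u+2\ell))|\le10\delta\epsilon.$$
By (13) and (14), $|\Psi^0-\Psi^1\circ\gamma|\le4\Delta$. Therefore
$$2|\Psi^0(u)|\le4\Delta(u)+4\Delta(u+2\ell)+10\delta\epsilon.$$

Take $\mathbb L^2$ norms over the part $|t|\le\omega$ of the first block. There $\int\psi_0^2\ge\epsilon^2e^{-2}(\omega-h/2)\ge1/(9L^2)$. We obtain $2/3\le(8+10\sqrt2)\delta$, which is false.

So each of the $M$ disjoint pairs contributes at least $\delta^2/L^2$, and
$$d^2(f^0,f^1)\ge\frac{M\delta^2}{L^2\Lambda'}=\frac{\delta^2}{4L^2y^2}\ge c\Lambda^{-\beta}L^{-4}.$$

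*Step 3: the warping law.* Fix a smooth $\chi:[-1,1]\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes near $\pm1$, and has $|\chi'|\le3$. On each block use
$$\gamma_x(t)=t+x\chi(t/\ell).$$
Draw $x$ independently for all blocks and trials from the density
$$\varphi(x)\propto\big(1-x^2/(10y)^2\big)^L,\qquad|x|\le10y.$$
Its normalizing factor is at most $\sqrt L/y$. The resulting warpings are smooth, with $|\dot\gamma-1|\le0.1$.

To obtain the centering condition, return to $[0,1]$ and put $a=\mathbb E\,(1,\gamma^{-1})$ and $\gamma_*(t)=\int_0^ta^2/\|a\|^2$. Replace $\gamma$ by $\gamma_*\circ\gamma$ and $f^j$ by $(f^j;\gamma_*^{-1})$. This changes neither the data laws, the variation, nor the distance. The new warpings are smooth, have derivatives in $[\frac12,2]$, and satisfy
$$\mathbb E\,(1,\gamma^{-1}\circ\gamma_*^{-1})=(a,\gamma_*^{-1})\equiv\|a\|.$$
We may thus continue with the original warpings.

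*Step 4: complex warpings.* Consider one block of one trial. Let $Q$ be the law of two independent Poisson processes of rate $\frac12$ on the block. Given $x$ and $\theta$, the data have density
$$D(x,\theta)=\prod_{\text{spikes }t}\dot\gamma_x(t)\{1\pm\psi_\theta(\gamma_x(t))\}$$
with respect to $Q$, where the sign is determined by the neuron. For each spike configuration, this is a finite sum $\sum_kD_k(x)e^{\mathrm ik\theta}$ with entire coefficients $D_k$.

We claim that, for $|\xi|\le10y$, $0\le s\le y$ and real $\vartheta$,
$$\mathbb E_Q|D(\xi+\mathrm is,\ \vartheta-\mathrm is/h)|\le C, \tag{15}$$
with an absolute constant. Write $x=\xi+\mathrm is$ and $\Psi(t)=\psi_{\vartheta-\mathrm is/h}(\gamma_x(t))$. By the Poisson product formula, the logarithm of the left side is
$$\int_{-\ell}^\ell\Big\{|\dot\gamma_x|\frac{|1+\Psi|+|1-\Psi|}2-1\Big\}\le\int_{-\ell}^\ell(|\dot\gamma_x|-1)+\int_{-\ell}^\ell|\Psi|^2.$$
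Here we used $\frac12(|1+\Psi|+|1-\Psi|)\le\sqrt{1+|\Psi|^2}$ and $|\dot\gamma_x|\le2$.

For the first integral, use $|z|\le\operatorname{Re}z+\frac12|z-1|^2$. Since $\int\dot\gamma_x=2\ell$ and $|\dot\gamma_x-1|\le33/y$, that integral is at most $33^2$.

For the second integral, the Gaussian factor of $\Psi$ has modulus at most $\exp(1-\gamma_\xi(t)^2/\omega^2)$, because $s\le\omega$. The argument of the sine has imaginary part $s(\chi(t/\ell)-1)/h$. This vanishes for $|t|\le\ell/2$. For $|t|>\ell/2$, the sine has modulus at most $e^L$, while $|\gamma_\xi(t)|\ge\ell/4$ gives
$$\gamma_\xi(t)^2/(2\omega^2)\ge L^2/32\ge L.$$
Thus $|\Psi(t)|\le\epsilon\exp\{1-\gamma_\xi(t)^2/(2\omega^2)\}$ on the whole block. As $\dot\gamma_\xi\ge\frac12$, we get $\int|\Psi|^2\le C\epsilon^2\omega\le C$. This proves (15).

*Step 5: total variation.* Taking Fourier coefficients in $\vartheta$ in (15) gives
$$\mathbb E_Q|D_k(\xi+\mathrm is)|\le Ce^{-ks/h}\qquad(k\ge1).$$
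Put $\bar D_k=\int_{-10y}^{10y}D_k(x)\varphi(x)\,dx$. The polynomial $\varphi$ is entire. By Cauchy's theorem, we may integrate along the other three sides of the rectangle with corners $\pm10y$ and $\pm10y+\mathrm iy$.

On the top side, $|1-x^2/(10y)^2|\le1.01$. On the vertical sides, at height $s$, this modulus is at most $0.3\,s/y$. Since $y/h=L$,
$$\mathbb E_Q|\bar D_k|\le C\sqrt L\Big(1.01^Le^{-kL}+0.3^L\int_0^1v\,e^{-kLv}dv\Big)\le Ck^{-2}e^{-L/2}.$$
The coefficient $\bar D_{-k}$ is the complex conjugate of $\bar D_k$, so it obeys the same bound.

The law of the block has density $\sum_k\bar D_ke^{\mathrm ik\theta}$. Hence the laws for $\theta=0$ and $\theta=\pi$ are within $Ce^{-L/2}$ in total variation. Blocks and trials are independent, and the two hypotheses differ in $nM\le n\Lambda$ of these factors. Their total variation distance is at most
$$Cn\Lambda e^{-L/2}\le Ce^{-L_0/2}\le\tfrac12$$
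when $L_0$ is large. ∎
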